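# On the consistent estimation of the fourth-order cumulants matrix of a high-dimensional noisy mixture when $M^2/N$ does not converge to 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ observations of an $M$-dimensional mixture of independent sources in Gaussian noise. The number of sources, the mixing matrix and the noise covariance are arbitrary and unknown. When $M^2/N\to c_*>0$, the traditional estimator of the fourth-order cumulants matrix is inconsistent. We prove that one eigendecomposition, an explicit correction of the eigenvalues and a permutation of the entries give an estimator which is consistent in spectral norm. It suffices that the nonzero eigenvalues of the whitened quadricovariance stay above $\sqrt{c_*}$ in modulus. For $M$ noiseless sources of kurtosis $\kappa$, this reads $N>M^2/\kappa^2$, and the constant is exact for methods based on extreme eigenvectors. We also locate all the outlying eigenvalues and obtain an explicit sample size for JADE. Finally, we show that the traditional estimator of order $2p$ is consistent when $M^p/N\to0$, a condition which is sharp.

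**Keywords:** Fourth-order cumulants matrices, large random matrices, spiked models, high-dimensional blind source separation.

## 1 Introduction

Large random matrix theory gives a precise picture of second-order subspace methods when the number $M$ of sensors is comparable with the number $N$ of observations. A source produces an isolated eigenvalue only above a threshold [5]. The corresponding eigenvector stays at a nonzero angle from the source [16], and the resulting bias of a given quadratic form can be corrected [14]. The covariance matrix itself cannot be repaired, since no shrinkage of its sample eigenvalues is consistent in spectral norm [8].

Many blind source separation methods rely instead on an $M^2\times M^2$ matrix of fourth-order cumulants [2], [7]. Gouédard and Loubaton [10] studied its traditional estimator for Gaussian noise alone. They showed that it tends to 0 if $M^2\log N/N\to0$, and that it has a shifted Marchenko–Pastur spectrum if $M^2/N$ has a positive limit. This suggested that accurate estimation requires $N\gg M^2$. They left open the behaviour in the presence of sources, the construction of better estimators when $M^2/N$ is not small, and the case of higher orders.

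We address these three questions. Our main result, Theorem 2, is that at order four the matrix can be repaired. The noise in an outlying eigenvector, viewed as an $M\times M$ matrix, has Frobenius norm of order 1 but spectral norm close to $M^{-1/2}$. A suitable permutation of the entries is sensitive only to the second norm. For a bounded number of sources, this observation is enough. In the standard separation problem there are $M$ outlying eigenvectors, and we must prove that their errors cancel. We do so without restricting the number of sources.

The closest earlier results are the following.

- Extreme eigenvalues of tensor models without sources are studied in [3], [12].
- Local laws and spiked models for vectors with dependent coordinates are treated in [9], [13], [21]. These works assume that a quadratic form with matrix $B$ fluctuates like $\|B\|_F$. Here the fluctuation can be $\sqrt M$ times larger, and the number of spikes is unbounded.
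- In the weaker tensor operator norm, the traditional estimator can have an error of order $M^2/N$. The optimal estimator of [20] uses an exponentially large net.
- Auddy and Yuan [4] separate real noiseless square mixtures in polynomial time when $N$ exceeds an unspecified multiple of $M^2$. Polynomial sample bounds under unknown Gaussian noise are given in [6].

The idea that reshaping a tensor spreads out its noise comes from [11], [15], [19], and our eigenvalue correction is in the spirit of [14].

Section 2 presents the model and the new estimator. Section 3 deals with the traditional estimator at every even order. Section 4 describes the spectrum when $M^2/N$ has a positive limit. Section 5 proves the main result and applies it to source separation.

**General notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral (or Euclidean), Frobenius and trace norms. To $u\in\mathbb C^{M^2}$ we associate linearly an $M\times M$ matrix $[u]$, with $[u_1\otimes\bar u_2]=u_1u_2^*$. The vector $\iota$ is defined by $[\iota]=I$, and $\Pi$ is the flip $u_1\otimes u_2\mapsto u_2\otimes u_1$. We define two linear maps on $M^2\times M^2$ matrices by
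$$\mathcal R(uv^*)=[u]\otimes[v]^*,\qquad \mathcal R'(uv^*)=[u]\otimes\overline{[v]}.$$
Both merely permute the entries. One checks that $\mathcal R(I)=\Pi$, that $\|\mathcal R(F^*)\|=\|\mathcal R(F)\|$, and that
$$(u\otimes\bar u)^*F(u\otimes\bar u)=(u\otimes u)^*\mathcal R(F)(u\otimes u),\qquad u\in\mathbb C^M.\tag{1}$$

The symbol $\lesssim$ hides a constant independent of $N$. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(N^{-q})$ for every $q$. For random variables, $X_N\to0$ means that $|X_N|\le\epsilon$ w.o.p. for every $\epsilon>0$, which implies almost sure convergence. Finally, $\mathbb E_n$ integrates over the $n$-th observation only, and $\mathbb E_{\le n}$ conditions on the first $n$ observations.

## 2 Presentation of the model and of the estimators.

We observe independent copies $y_1,\dots,y_N$ of
$$y=\sum_{k=1}^Kh_ks_k+v\in\mathbb C^M,\qquad v\sim\mathcal N_c(0,R_v).$$
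The variables $s_1,\dots,s_K,v$ are independent. We assume throughout that
$$\mathbb Es_k=\mathbb Es_k^2=0,\qquad \mathbb E|s_k|^2=1,\qquad \|s_k\|_{L^q}\le L\sqrt q\quad(q\ge2),$$
and that $R=\mathbb E\,yy^*$ is invertible. The constant $L$ is fixed and $M=M(N)\to\infty$. Everything else may depend on $N$. In particular, $K>M$ and $R_v=0$ are allowed.

Put $\kappa_k=\mathbb E|s_k|^4-2$ and $\hat R=\frac1N\sum_ny_ny_n^*$. The cumulants matrix and its traditional estimator are
$$\mathbf C=\sum_k\kappa_k(h_k\otimes h_k)(h_k\otimes h_k)^*,\qquad \hat{\mathbf C}=\frac1N\sum_n(y_n\otimes y_n)(y_n\otimes y_n)^*-(I+\Pi)(\hat R\otimes\hat R).$$
We measure errors by $\|A\|_R=\|(R^{-1/2})^{\otimes2}A(R^{-1/2})^{\otimes2}\|$. Note that $\|A\|\le\|R\|^2\|A\|_R$.

We also use the other classical arrangement of the same cumulants. With $g_k=R^{-1/2}h_k$ and $\tilde y_n=\hat R^{-1/2}y_n$, the whitened quadricovariance and its estimate are
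$$\mathbf Q=\sum_k\kappa_k(g_k\otimes\bar g_k)(g_k\otimes\bar g_k)^*,\qquad \hat{\mathbf Q}=\frac1N\sum_n(\tilde y_n\otimes\bar{\tilde y}_n)(\tilde y_n\otimes\bar{\tilde y}_n)^*-\iota\iota^*-I.$$
We set $\hat{\mathbf Q}=0$ if $\hat R$ is singular.

We now define the new estimator. For $c=M^2/N$, let
$$\mathcal I_N=\big[(1-\sqrt c)_+^2-1,\ (1+\sqrt c)^2-1\big],\qquad \phi(t)=t+c+\frac ct,\qquad w(t)=\frac{t^2-c}{t^2+ct}.$$
Fix $\gamma>0$. Among the orthonormal eigenpairs $(\hat\lambda_j,\hat e_j)$ of $\hat{\mathbf Q}$, *retain* those for which $\mathrm{dist}(\hat\lambda_j,\mathcal I_N)>\gamma$. Let $\hat t_j$ be the solution of $\phi(t)=\hat\lambda_j$ with $|t|>\sqrt c$, and put
$$\tilde{\mathbf C}=(\hat R^{1/2})^{\otimes2}\Big(\sum_{j\text{ retained}}\frac{\hat t_j}{w(\hat t_j)}\,[\hat e_j]\otimes[\hat e_j]^*\Big)(\hat R^{1/2})^{\otimes2}.\tag{2}$$
This uses no knowledge of $K$, of $R_v$ or of the source distributions.

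Replacing $y_n$ by $R^{-1/2}y_n$ multiplies all the $\tilde y_n$ by one unitary matrix. It leaves the eigenvalues of $\hat{\mathbf Q}$ and the errors $\|\hat{\mathbf C}-\mathbf C\|_R$, $\|\tilde{\mathbf C}-\mathbf C\|_R$ unchanged. **We therefore assume from now on that $R=I$.** Then $h_k=g_k$, $\sum_kg_kg_k^*\preceq I$ and $\mathbf C=\mathcal R(\mathbf Q)$.

Let $H$ and $\Gamma$ be the matrices with columns $g_k$ and $g_k\otimes\bar g_k$. Since $\|\Gamma^*u\|\le\|H^*[u]H\|_F\le\|u\|$, we have
$$\|\Gamma\|\le1,\qquad \mathbf Q=\Gamma\,\mathrm{diag}(\kappa_k)\,\Gamma^*,\qquad\|\mathbf Q\|+\|\mathbf C\|\lesssim1,\qquad\|\mathbf Q\|_1+\|\mathbf C\|_1\lesssim M.\tag{3}$$
So, whatever $K$, only $O(M)$ eigenvalues of $\mathbf Q$ exceed a given positive level in modulus. By the moment–cumulant formula, the centred vector $y\otimes\bar y-\iota$ has covariance $I+\mathbf Q$. In particular, $\mathbf Q\succeq-I$.

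## 3 Conditions under which the traditional estimator is consistent.

Fix $p\ge2$. Let $\mathbf C^{(2p)}$ be the $M^p\times M^p$ matrix of joint cumulants of $p$ coordinates of $y$ and $p$ coordinates of $\bar y$. Let $\hat{\mathbf C}^{(2p)}$ be the same matrix for the empirical distribution.

**Proposition 1.** *If $M^p/N\to0$, then $\|\hat{\mathbf C}^{(2p)}-\mathbf C^{(2p)}\|\to0$. If $K=0$ and $M^p/(p!N)\to d\in(0,\infty)$, the largest eigenvalue of $\hat{\mathbf C}^{(2p)}$ converges to $p!(d+2\sqrt d)$. For $p=2$, both statements also hold for $\hat{\mathbf C}$.*

We need two lemmas, which are also used in the later sections. View $y$ as a vector of $\mathbb R^{2M}$. Define its symmetric Appell tensors $a_j$ by
$$\sum_j\frac{\langle t^{\otimes j},a_j\rangle}{j!}=\frac{e^{\langle t,y\rangle}}{\mathbb Ee^{\langle t,y\rangle}},$$
and stack them in a vector $a=(a_0,\dots,a_p)$.

**Lemma 1.** *For deterministic $u$ and $B$, uniformly in $q\ge2$,*
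$$\|u^*a\|_{L^q}\lesssim q^{p/2}\|u\|,\qquad\|a^*Ba-\mathbb E\,a^*Ba\|_{L^q}\lesssim q^pM^{(p-1)/2}\|B\|_F.\tag{4}$$

*Proof.* We first show that every real polynomial $F$ of $y$ of degree at most $2p$ satisfies
$$\|F-\mathbb EF\|_{L^q}\lesssim\sum_{j\ge1}q^{j/2}\|\mathbb E\nabla^jF\|_F.\tag{5}$$
This is a weak form of an inequality of [1]. We prove it because the real and imaginary parts of a source may be dependent.

Take $q$ even, and count the noise as $M$ additional Gaussian sources. For one source $s\in\mathbb R^2$, define $A_m(s)$, $m\in\mathbb N^2$, by $\sum_mA_m(s)t^m/m!=e^{\langle t,s\rangle}/\mathbb Ee^{\langle t,s\rangle}$. These polynomials are centred for $m\ne0$, and $\|A_m\|_{L^j}\lesssim j^{|m|/2}$.

Let $X=\sum_{0<|m|\le2p}u_mA_m(s)$ and $\tau^2=\sum_{m\neq0}q^{|m|}u_m^2$. Then $\|X\|_{L^j}\lesssim\tau\sqrt{j/q}$ for $2\le j\le q$. Let $X'$ be an independent copy of $X$. Jensen's inequality and the bound $\binom qj(j/q)^{j/2}\le e^j\binom{q/2}{j/2}$ give, for a constant $A\ge1$,
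$$\mathbb E(u_0+X)^q\le\sum_{j\text{ even}}\binom qju_0^{q-j}\,\mathbb E(X-X')^j\le(u_0^2+A\tau^2)^{q/2}.$$

As a function of the sources, $F=\sum_{\mathbf m}u_{\mathbf m}\prod_kA_{m_k}(s_k)$ with $u_{\mathbf m}=\mathbb E\partial^{\mathbf m}F/\mathbf m!$. Apply the last bound to one source after another, using Minkowski's inequality in $L^{q/2}$. This gives $\|F-\mathbb EF\|_{L^q}^2\le\sum_{\mathbf m\ne0}(Aq)^{|\mathbf m|}u_{\mathbf m}^2$. The map from the sources to $y$ is a contraction, so (5) follows.

The $i$-th derivative of $a_j$, applied to a tensor $\Theta$, is $j!/(j-i)!$ times the symmetrization of $\Theta\otimes a_{j-i}$. Also, $\mathbb Ea_j=0$ for $j\ge1$. The first bound in (4) thus follows from (5), and it shows that $\Phi_{ij}=\mathbb E\,a_ia_j^*$ has bounded spectral norm.

For $F=a_i^*Ba_j$ and $l\ge1$, the number $\langle\mathbb E\nabla^lF,\Theta\rangle$ is a bounded combination of scalar products of $B$ with rearrangements of $\Theta\otimes\Phi_{i'j'}$, where $i'+j'=i+j-l<2p$. Such a matrix $\Phi_{i'j'}$ has rank $O(M^{p-1})$, hence Frobenius norm $O(M^{(p-1)/2})$. This gives the second bound. ∎

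Let $x\in\mathbb C^D$, with $D\lesssim N$, have a bounded second moment matrix $\Sigma=\mathbb E\,xx^*$. We say that $x$ satisfies (H) if there is $\delta=N^{-\alpha}$, with $\alpha\in(0,1/2]$ fixed, such that for each $q$ and all deterministic $B$,
$$\|x^*Bx-\mathrm{Tr}B\Sigma\|_{L^q}\lesssim N\delta\|B\|.\tag{H}$$
The constant may depend on $q$. By (4), bounded linear images of $a$ satisfy (H) with $\alpha=1/(2p)$ when $M^p\lesssim N$. Adding an independent centred Gaussian vector with bounded covariance preserves (H). We write $S=S(x)=\frac1N\sum_nx_nx_n^*$, where the $x_n$ are independent copies of $x$.

**Lemma 2.** *Assume* (H).

*(i) If $\Sigma=I$ and $D/N\to d>0$, then for each $\epsilon>0$ the spectrum of $S$ lies w.o.p. within $\epsilon$ of $[(1-\sqrt d)_+^2,(1+\sqrt d)^2]$.*

*(ii) For general $\Sigma$, $\|S\|\lesssim1$ w.o.p. If $D/N\to0$, then $\|S-\Sigma\|\to0$.*

Before the proof, we introduce the resolvent notation used in the rest of the paper. Let $c=D/N$ be bounded away from 0. Let $z$ range over a bounded set, with $\eta=|\mathrm{Im}\,z|\in(0,1]$. Put
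$$\xi_n=x_n/\sqrt N,\quad S_n=S-\xi_n\xi_n^*,\quad G=(S-z)^{-1},\quad G_n=(S_n-z)^{-1},\quad b_n=(1+\xi_n^*G_n\xi_n)^{-1}.$$
We have the standard relations
$$G=G_n-b_nG_n\xi_n\xi_n^*G_n,\qquad G\xi_n=b_nG_n\xi_n,\qquad\xi_n^*G=b_n\xi_n^*G_n,\qquad|b_n|\le|z|/\eta.$$
Let $\theta$ solve $z=1+c+\theta+c/\theta$ with $|\theta|>\sqrt c$. The Stieltjes transform of the Marchenko–Pastur law $\mathrm{MP}(c)$ is $m=-1/(\theta+c)$. We put $b=1/(1+cm)=1+c/\theta$, so that $z=b(1+\theta)$.

We write $X\prec Y$ if there is $k$ such that, for all $q$ and $\epsilon>0$, $\|X\|_{L^q}\lesssim N^\epsilon\eta^{-k}Y$. This relation is stable under products, conditional expectations and maxima over $n$.

The powers of $\eta$ are harmless because of the Helffer–Sjöstrand formula. A smooth compactly supported $f$ has an extension $\tilde f$, supported in any given complex neighbourhood of $\mathrm{supp}f$, such that $|\bar\partial\tilde f|\lesssim\eta^k$ and
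$$f(\lambda)\varphi(\lambda)=\frac1\pi\int\frac{\bar\partial\tilde f(z)\,\varphi(z)}{\lambda-z}\,d^2z\tag{6}$$
for every $\varphi$ holomorphic in that neighbourhood.

If (H) holds and $\|\Sigma-I\|_1\lesssim N\delta$, then
$$|\xi_n^*G_n\xi_n-cm|+|N^{-1}\mathrm{Tr}\,G-cm|+|b_n-b|\prec\delta.\tag{7}$$
To see this, let $\sigma=N^{-1}\mathbb E\,\mathrm{Tr}\,G$ and $b_0=1/(1+\sigma)$, so that $|b_0|\le|z|/\eta$. By (H), the bound $|\mathrm{Tr}(G-G_n)|\le1/\eta$ and Azuma's inequality, (7) holds with $\sigma,b_0$ in place of $cm,b$. Computing $\mathbb E\,\mathrm{Tr}\,SG$ in two ways gives $c+z\sigma=1-\mathbb Eb_1$. Hence
$$(b_0-b)(b_0-1-\theta)=b_0^2+(c-1-z)b_0+z\prec\delta.$$
For $\mathrm{Im}\,z>0$ we have $\mathrm{Im}\,b_0\le0$ and $\mathrm{Im}\,\theta\ge\eta$. Therefore $b_0-b\prec\delta$, and (7) follows.

*Proof of Lemma 2.* (i) Let $J$ be a bounded open interval whose closure lies in $(0,\infty)$ and avoids $[(1-\sqrt d)_+^2,(1+\sqrt d)^2]$. Take smooth $f,\chi$ supported in $J$, with $0\le\chi\le1$ and $\chi=1$ near $\mathrm{supp}f$. With $\xi=\xi_1$, put
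$$\mu=\xi^*\chi(S_1)\xi,\qquad\omega(z)=\xi^*\chi(S_1)G_1\xi,\qquad r(z)=\xi^*G_1\xi-\omega(z).$$

By (6) and (7), the spectral measure of $S_1$ at $\xi$ agrees with $c\,\mathrm{MP}(c)$ on smooth test functions, up to an error $\prec\delta$. By (H), so does its total mass. It follows that $\mu\prec\delta$. It also follows that $r-cm\prec\delta$, with no power of $\eta$, on a fixed complex neighbourhood of $\mathrm{supp}f$ where $r$ is holomorphic. By Cauchy's formula, the same bound holds for the supremum over a smaller neighbourhood.

Thus w.o.p. $\mu\le\sqrt\delta$, and on this neighbourhood $|r-cm|\le\sqrt\delta$ and $|1+r|\gtrsim1$. Now $|\omega|\le\mu/\eta$, $|\omega'|\le\mu/\eta^2$, and
$$\xi^*G\xi=\frac r{1+r}+\frac{\omega}{(1+r)^2}-\frac{b_1\omega^2}{(1+r)^2},\qquad\mathrm{Tr}(G-G_1)=-\frac{r'}{1+r}+\frac{b_1r'\omega}{1+r}-b_1\omega'.$$
Integrate against $\bar\partial\tilde f/\pi$. The holomorphic terms vanish, and (6) gives, w.o.p.,
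$$\xi^*f(S)\xi=\xi^*(b^2f)(S_1)\xi+O(\sqrt\delta\,\mu),\qquad\mathrm{Tr}f(S)=\mathrm{Tr}f(S_1)+O(\mu).\tag{8}$$

We have $N\,\mathbb E\,\xi^*f(S)\xi=\mathbb E\,\mathrm{Tr}\,Sf(S)$ and $N\,\mathbb E\mu=\mathbb E\,\mathrm{Tr}\chi(S_1)$. Take expectations in (8), applying its second part to $\lambda f(\lambda)$. For every $q$, we get
$$\big|\mathbb E\,\mathrm{Tr}\big((\lambda-b^2)f\big)(S_1)\big|\lesssim\sqrt\delta\ \mathbb E\,\mathrm{Tr}\chi(S_1)+N^{-q}.$$
The function $\lambda-b^2=b(\theta-c/\theta)$ is smooth and bounded away from 0 on $J$. We may therefore divide $f$ by it, and the same bound holds for $\mathbb E\,\mathrm{Tr}f(S_1)$.

Iterating over finitely many nested cutoffs gives $\mathbb E\,\mathrm{Tr}f(S_1)=O(N^{-q})$ for every $f$ supported in $J$. By (8), the same holds for $S$. So w.o.p. $S$ has no eigenvalue in a given compact subinterval of $J$.

This conclusion holds uniformly for the vectors $x\cos\varphi+x'\sin\varphi$, where $x'\sim\mathcal N_c(0,I)$ is independent of $x$. Their matrices $S$ are w.o.p. $O(N)$-Lipschitz in $\varphi$. By a union bound over a grid of mesh $N^{-2}$, no eigenvalue crosses $J$ as $\varphi$ goes from $\pi/2$ to 0. Statement (i) is classical for $\varphi=\pi/2$, so it holds for $\varphi=0$.

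(ii) Take $d>\limsup D/N$ and a constant $A\ge\|\Sigma\|$. Pad $x$ with zeros to dimension $\lceil dN\rceil$, and let $x'\sim\mathcal N_c(0,AI-\Sigma)$. Part (i) applies to $(x\pm x')/\sqrt A$, and
$$S(x)=\tfrac12S(x+x')+\tfrac12S(x-x')-S(x').$$
Hence $\|S-\Sigma\|\lesssim d+\sqrt d$ w.o.p., with a constant independent of $d$. ∎

*Proof of Proposition 1.* Let $\hat\Phi_{ij}$ be the empirical mean of $a_ia_j^*$. Let $\Lambda$ and $\hat\Lambda$ be the true and empirical cumulant generating functions of $y\in\mathbb R^{2M}$. Then
$$\hat\Lambda(t+u)-\Lambda(t)-\Lambda(u)=\log\sum_{i,j}\frac{\langle t^{\otimes i},\hat\Phi_{ij}u^{\otimes j}\rangle}{i!\,j!}.$$
Compare the terms of bidegree $(p,p)$. The real empirical cumulants matrix equals $\hat\Phi_{pp}$ plus a fixed combination of symmetrized Kronecker products of at least two blocks $\hat\Phi_{ij}$, whose nonzero bidegrees add up to $(p,p)$. The true matrix is the same expression in the $\Phi_{ij}$.

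If $M^p/N\to0$, Lemma 2(ii) applied to $a$ shows that all the blocks converge. Passing to complex coordinates is a bounded operation, so the first statement follows.

If $M^p\asymp N$, all the blocks are bounded and those with $i,j<p$ converge. In particular, $\hat\Phi_{0j}\to0$ for $0<j<p$. The estimation error is therefore $\hat\Phi_{pp}-\hat\Phi_{p0}\hat\Phi_{0p}-\Phi_{pp}+o(1)$.

For $K=0$, in complex coordinates, this is the centred sample covariance of $y^{\otimes p}$ minus its population value, up to $o(1)$. The population value is $p!\,I$ on symmetric tensors. We conclude by Lemma 2(i), (7) and interlacing. For $\hat{\mathbf C}$, apply the same results directly to $y\otimes y$ and $y$. ∎

Proposition 1 removes the logarithm from the condition of [10] and confirms its extension to mixtures, which was expected there. At order $2p$ the correct exponent is $p$. The exponent $p/2$ conjectured in [10] is presumably a misprint.

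## 4 Study of the eigenvalues when $M^2/N$ has a positive limit.

From now on, $c=M^2/N\to c_*\in(0,\infty)$, and $\mathcal I_*=[\lambda_-,\lambda_+]$ denotes the limit of $\mathcal I_N$. Let $t_1\ge t_2\ge\dots$ and $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ be the eigenvalues of $\mathbf Q$ and $\hat{\mathbf Q}$.

**Theorem 1.** *(i) The eigenvalue distribution of $\hat{\mathbf Q}+I$ converges to $\mathrm{MP}(c_*)$.*

*(ii) For every $J=o(M^2)$,*
$$\max_{j\le J}\big|\hat\lambda_j-\phi(\max(t_j,\sqrt c))\big|\to0.$$
*If $c_*<1$, the same holds for the $J$ smallest eigenvalues, with $\phi(\min(t_j,-\sqrt c))$.*

*(iii) For each $\epsilon>0$, there is a neighbourhood of $\lambda_+$ such that the associated spectral projection $\hat P$ of $\hat{\mathbf Q}$ satisfies $\|\hat P\mathbf Q\|\le\epsilon$ w.o.p. The same holds at $\lambda_-$ if $c_*<1$.*

We use the notation of Section 3 with $x=y\otimes\bar y-\iota$, which is a bounded linear image of $a_2$. Thus $\Sigma=I+\mathbf Q$, and (7) holds with $\delta\asymp M^{-1/2}$. By (4) and Minkowski's inequality, if $B$ does not depend on $y_n$, then uniformly in $q\ge 2$,
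$$(\mathbb E_n\|B\xi_n\|^q)^{1/q}\lesssim q\|B\|_F/M.\tag{9}$$

Let $\hat x=\frac1N\sum_nx_n$, so that $[\hat x]=\hat R-I$ and $\|\hat x\|^2\le\|S\|$. By (4), Bernstein's inequality and a net, $\|\hat R-I\|\lesssim M^{-1/2}$ w.o.p. With $W=\hat R^{-1/2}\otimes\overline{\hat R^{-1/2}}$, we get, in spectral norm and w.o.p.,
$$\hat{\mathbf Q}+I=W(S-\hat x\hat x^*)W=S-\hat x\hat x^*+O(M^{-1/2}).\tag{10}$$

Fix a small $\epsilon_0\in(0,\sqrt{c_*})$. Let $V$ be the span of the eigenvectors of $\mathbf Q$ with $|t_j|>\epsilon_0$, and let $P$ be the orthogonal projection on $V$. By (3), $\dim V\lesssim M$. Put
$$T=(b\Sigma-z)^{-1},\qquad\hat G=(\hat{\mathbf Q}+I-z)^{-1},\qquad Z=(G-\mathbb EG)P,\qquad\alpha_n=G\xi_n,\qquad\beta_n=PG_n^*\xi_n.$$
Since $\mathrm{Im}\,b$ and $\mathrm{Im}\,z$ have opposite signs, $\|T\|\le1/\eta$. By (9),
$$(G-G_n)P=-\alpha_n\beta_n^*,\qquad\|\alpha_n\|\prec1,\qquad\|P\alpha_n\|+\|\beta_n\|\prec M^{-1/2}.\tag{11}$$

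**Lemma 3.** *Each of the following quantities is $\prec M^{-1/2}$:*
$$\|\mathbb EG-T\|,\qquad\|(\hat G-G)P\|,\qquad\|PZ\|,\qquad\sup_{\|v\|\le1}\|[Zv]\|.$$

*Proof. First quantity.* We have
$$G=T-T(S-b\Sigma)G,\qquad\mathbb E_1(b_1x_1x_1^*)=b\Sigma+\Delta,\qquad\|\Delta\|\prec M^{-1/2}.\tag{12}$$
Here $\Delta=\mathbb E_1((b_1-b)x_1x_1^*)$, and its bound follows from (4), (7) and Hölder's inequality. By exchangeability, $\mathbb E(SG)=\mathbb E((b\Sigma+\Delta)G_1)$. By (9), $\|\mathbb E(G-G_1)\|\prec N^{-1}$. Taking expectations in (12) proves the claim.

*Second quantity.* By (10) and the resolvent identity, it suffices to show that $\|PG\hat x\|\prec M^{-1/2}$, and to apply this at $\bar z$. The mean of this vector is $\mathbb E((b_1-b)PG_1x_1)$. Testing it against unit vectors, (4) and (7) show that its norm is $\prec M^{-1/2}$.

With $\hat x_{(n)}=\hat x-x_n/N$, we have
$$PG\hat x-PG_n\hat x_{(n)}=P\alpha_n\,\big(N^{-1/2}-\xi_n^*G_n\hat x_{(n)}\big),$$
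whose norm is $\prec M^{-3/2}$. Burkholder's inequality in Hilbert space then shows that the fluctuation is $\prec\sqrt N\,M^{-3/2}\asymp M^{-1/2}$.

*Last two quantities.* For unit vectors $u,v$, write
$$u^*Zv=\sum_n(\mathbb E_{\le n}-\mathbb E_{\le n-1})\zeta_n,\qquad\zeta_n=-(u^*\alpha_n)(\beta_n^*v).$$
The event $\Omega_n=\{\eta\|\beta_n\|\le M^{\epsilon-1/2}\}$ holds w.o.p. and does not involve $u,v$. Since $|\zeta_n|\le2/\eta$, replacing $\zeta_n$ by $\zeta_n1_{\Omega_n}$ changes the sum by at most
$$2\eta^{-1}\sum_n(\mathbb E_{\le n}+\mathbb E_{\le n-1})1_{\Omega_n^c}\prec M^{-1},$$
for all $u,v$ at once. By (9) and the Cauchy–Schwarz inequality, there is a constant $A$ such that, for all $j\ge2$,
$$\mathbb E_n|\zeta_n1_{\Omega_n}|^j\le j!\,(A\eta^{-3})^j\,M^{-4}\,(M^{\epsilon-3/2})^{j-2}.$$
By Bernstein's inequality for martingales, the truncated sum exceeds $\eta^{-3}M^{2\epsilon-1/2}$ with probability at most $4\exp(-M^{1+\epsilon}/A')$, for a constant $A'$.

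Both quantities are norms of multilinear forms on spaces of dimension $O(M)$: take $v\in V$, and either $u\in V$ or $u=u_1\otimes\bar u_2$. A union bound over nets of size $e^{O(M)}$ gives the estimates w.o.p. The bound $\|Z\|\le2/\eta$ converts them to $L^q$. ∎

For $t\ge-1$, there is a probability measure $\nu_t$ such that
$$\int\frac{d\nu_t(\lambda)}{1+\lambda-z}=\frac1{b(1+t)-z}=\frac{\theta}{(\theta+c)(t-\theta)}.\tag{13}$$
Indeed, this function maps the upper half-plane to itself and behaves like $-1/z$ at infinity. Outside $\mathcal I_N$, the only possible singularity is a pole at $\theta=t$. It occurs when $|t|>\sqrt c$, and it gives an atom of mass $w(t)$ at $\phi(t)$.

Write $f^\flat(t)=\int f\,d\nu_t$. By (6) and Lemma 3, every smooth compactly supported $f$ satisfies
$$f(\hat{\mathbf Q})P=f^\flat(\mathbf Q)P+Z_f+Y_f,\qquad\|Y_f\|+\|PZ_f\|+\sup_{\|v\|\le1}\|[Z_fv]\|\prec M^{-1/2},\tag{14}$$
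where $Z_f=(f(S-I)-\mathbb Ef(S-I))P$.

We call a real function $f$, possibly depending on $N$, *admissible* if it is supported in a fixed compact set disjoint from $\mathcal I_*$, and if $f$ and each of its derivatives are bounded uniformly in $N$. For such $f$ and large $N$,
$$f^\flat(t)=w(t)f(\phi(t))\,1_{|t|>\sqrt c}.$$
Moreover, $w$ is bounded away from 0 where $f^\flat\ne0$, and $f^\flat(\mathbf Q)P=f^\flat(\mathbf Q)$.

**Lemma 4.** *Let $\gamma_1>0$. If $\epsilon_0$ is small enough, there is $\gamma_2>0$ such that, w.o.p., $\|Pu\|\ge\gamma_2\|u\|$ for every $u$ in the spectral subspace of $\hat{\mathbf Q}$ associated with $[\lambda_++\gamma_1,\infty)$. The same holds for $(-\infty,\lambda_--\gamma_1]$.*

*Proof.* The projection $x^\perp$ of $x$ on $V^\perp$ has a covariance $\Sigma_\perp$ with $\|\Sigma_\perp-I\|\le\epsilon_0$. Apply Lemma 2(i) to $(1,\Sigma_\perp^{-1/2}x^\perp)$. The centred sample covariance of $\Sigma_\perp^{-1/2}x^\perp$ is a Schur complement of the resulting matrix, so its spectrum lies in the same interval.

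By (10), the compression of $\hat{\mathbf Q}$ to $V^\perp$ then has its spectrum within $\gamma_1/2$ of $\mathcal I_*$, provided $\epsilon_0$ is small. For a unit vector $u$ of the upper spectral subspace,
$$\lambda_++\gamma_1\le u^*\hat{\mathbf Q}u\le\lambda_++\gamma_1/2+3\|\hat{\mathbf Q}\|\,\|Pu\|.$$
Since $\|\hat{\mathbf Q}\|\lesssim1$ w.o.p., the claim follows. The lower subspace is treated in the same way. ∎

*Proof of Theorem 1.* Part (i) follows from (7) and (10).

For (ii), let $\hat n(\lambda)$ count the $\hat\lambda_j>\lambda$, and let $n(\lambda)$ count the $t_j>\sqrt c$ with $\phi(t_j)>\lambda$. Take $\lambda'>\lambda>\lambda_+$. Choose an admissible $f\ge0$ which vanishes below $\lambda$ and equals 1 between $\lambda'$ and a large constant. By (14), $\|Pf(\hat{\mathbf Q})P-f^\flat(\mathbf Q)\|\to0$.

The matrix $Pf(\hat{\mathbf Q})P$ has rank at most $\hat n(\lambda)$. By Lemma 4, at least $\hat n(\lambda')$ of its eigenvalues are bounded away from 0. The matrix $f^\flat(\mathbf Q)$ has the same two properties with $n$ in place of $\hat n$. Hence, w.o.p.,
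$$\hat n(\lambda')\le n(\lambda),\qquad n(\lambda')\le\hat n(\lambda).$$
Apply this on a fine finite grid, and note that $\hat\lambda_J\ge\lambda_+-o(1)$ by (i). This proves (ii) for the largest eigenvalues. The smallest ones are treated in the same way.

For (iii), let $0\le f\le1$ be a smooth bump equal to 1 on the chosen neighbourhood of the edge. By (14), $\|\hat PP\|^2\le\max_jf^\flat(t_j)+o(1)$. For $c=c_*$, the transform (13) is $O(\eta^{-1/2})$ above this edge, so $\nu_t$ has no atom there. Since $\nu_t$ is weakly continuous in $(t,c)$, compactness shows that $\max_jf^\flat(t_j)$ is as small as we wish when the bump is narrow and $N$ is large. Finally, $\|(I-P)\mathbf Q\|\le\epsilon_0$, and $\epsilon_0$ is arbitrary. ∎

The same proof, without the term $\hat x\hat x^*$, applies to $x=y\otimes y/\sqrt2$ in the space of symmetric tensors. Theorem 1 therefore also holds for the arrangement of [10] computed from whitened data, with $(\hat{\mathbf C}/2,\mathbf C/2,c/2)$ in place of $(\hat{\mathbf Q},\mathbf Q,c)$.

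This has two consequences. First, $\hat{\mathbf C}$ is inconsistent for every mixture in the present regime. Second, an eigenvalue of $\mathbf C$ produces an outlier only if its modulus exceeds $\sqrt{2c}$. When the $g_k$ are orthogonal, $\mathbf C$ and $\mathbf Q$ have the same nonzero eigenvalues, so diagonalizing $\hat{\mathbf Q}$ rather than $\hat{\mathbf C}$ halves the required sample size.

## 5 Study of the rearranged estimator.

We can now state the main result.

**Theorem 2.** *Assume that $M^2/N\to c_*\in(0,\infty)$, and let $\epsilon>0$.*

*(i) For every admissible $f$, w.o.p.,*
$$\big\|\mathcal R\big(f(\hat{\mathbf Q})-f^\flat(\mathbf Q)\big)\big\|\le M^{\epsilon-1/4}.$$

*(ii) Suppose that, for some fixed $\gamma_0>0$,*
$$\text{every nonzero eigenvalue of }\mathbf Q\text{ has modulus at least }\sqrt{c_*}+\gamma_0.\tag{S}$$
*Then, for every sufficiently small fixed $\gamma>0$, the estimator* (2) *satisfies, w.o.p.,*
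$$\|\tilde{\mathbf C}-\mathbf C\|_R\le M^{\epsilon-1/4}.$$

The map $\mathcal R$ can multiply a spectral norm by $M$, so we need a finer norm. For a matrix $X$ with columns $X_k\in\mathbb C^{M^2}$, put
$$\|X\|_o^2=\sup_{A,A'}\sum_k\|A[X_k]A'\|_F^2=\sup_{A,A'}\|(A\otimes A'^T)X\|_F^2,$$
where $A,A'$ range over the unit ball of the Schatten 4-norm. This is the norm of Pisier's operator Hilbert space [18]. It is an increasing function of $XX^*$, and
$$\|XB\|_o\le\|X\|_o\|B\|,\qquad\|X\|_o^2\le\|\mathcal R'(XX^*)\|\le\|XX^*\|_F,\qquad\|\mathcal R(XY^*)\|\le\|X\|_o\|Y\|_o.\tag{15}$$

The first inequality is clear. For the second, $\mathcal R'(XX^*)$ represents the map $U\mapsto\sum_k[X_k]U[X_k]^*$, which we apply to $A'A'^*$ and test against $A^*A$. For the third, take unit vectors $\psi,\psi'$ and factor $[\psi]^*=A_1A_2$, $[\psi']=A_3A_4$, each factor having Schatten 4-norm 1. Then
$$\psi^*\mathcal R(XY^*)\psi'=\sum_k\mathrm{Tr}\big(A_2[X_k]A_3\cdot A_4\overline{[Y_k]}A_1\big),$$
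and the Cauchy–Schwarz inequality applies. Note that (15) gives $\|X\|_o\le(\mathrm{rank}\,X)^{1/4}\|X\|$.

The next lemma contains the cancellation between the noisy parts of the eigenvectors. In it, a prime indicates a second spectral parameter $z'$, and $\eta=\min(|\mathrm{Im}\,z|,|\mathrm{Im}\,z'|)$.

**Lemma 5.** *We have $\|Z\|_o\prec1$. If $B=PBP$ is deterministic and bounded, then $\|\mathcal R(ZBZ'^*)\|\prec M^{-1/4}$.*

*Proof.* Put $F=ZBZ'^*$, $Z_n=(G_n-\mathbb EG)P$ and $F_n=Z_nBZ_n'^*$.

*Step 1: fluctuations of $F$.* By (11),
$$F-F_n=-\alpha_nu_n^*-v_n\alpha_n'^*,\qquad u_n=Z'B^*\beta_n,\qquad v_n=ZB\beta_n'+\alpha_n\beta_n^*B\beta_n'.$$
The last bound of Lemma 3 is uniform in $v$, so it applies to these random vectors. With (11), it gives $\|[u_n]\|+\|[v_n]\|\prec M^{-1}$.

We use the matrix Efron–Stein inequality [17]. Let $X$ be a Hermitian matrix depending on independent variables $y_1,\dots,y_N$, and let $X^{(n)}$ be obtained by resampling $y_n$. For every integer $q\ge1$,
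$$\mathbb E\,\mathrm{Tr}(X-\mathbb EX)^{2q}\le(4q)^q\,\mathbb E\,\mathrm{Tr}\,\mathsf V^q,\qquad\mathsf V=\tfrac12\sum_n\mathbb E\big[(X-X^{(n)})^2\,\big|\,y_1,\dots,y_N\big].$$
Take for $X$ the Hermitian dilation of $\mathcal R(F)$. Then $\mathsf V\preceq\sum_n(D_n^2+\mathbb E_nD_n^2)$, where $D_n$ is the dilation of $[\alpha_n]\otimes[u_n]^*+[v_n]\otimes[\alpha_n']^*$.

In these squares, bound the factors involving $u_n$ and $v_n$ by their spectral norms. There remain the matrices $[\alpha_n][\alpha_n]^*$ and $[\alpha_n]^*[\alpha_n]$, and their primed versions. At a unit vector, each of their quadratic forms equals $\|U\alpha_n\|^2$ for some $U$ with $\|U\|_F^2=M$. Uniformly in such $U$, using (9) for the second bound,
$$\sum_n\|U\alpha_n\|^2=\mathrm{Tr}\,UGSG^*U^*\le M\|S\|\eta^{-2},\qquad(\mathbb E_n\|U\alpha_n\|^4)^{1/2}\lesssim\eta^{-4}M^{-1}.$$
The first bound gives $\|\sum_nD_n^2\|\prec M^{-1}$. The second, with the Cauchy–Schwarz inequality, gives $\|\mathbb E_nD_n^2\|\prec M^{-3}$. Hence $\|\mathsf V\|\prec M^{-1}$. The argument is identical for $\mathcal R'$, so
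$$\|\mathcal R(F-\mathbb EF)\|+\|\mathcal R'(F-\mathbb EF)\|\prec M^{-1/2}.\tag{16}$$

*Step 2: the norm $\|Z\|_o$.* For a unit vector $u$, the scalar Efron–Stein inequality gives
$$\mathbb E\|Z^*u\|^2\le\sum_n\mathbb E\,|u^*\alpha_n|^2\|\beta_n\|^2\prec M^{-1}.$$
Thus $\|\mathbb EZZ^*\|_F\le M\|\mathbb EZZ^*\|\prec1$. Together with (15) and (16), this proves $\|Z\|_o\prec1$. By (11), we also have $\|Z_1\|_o\prec1$.

*Step 3: the mean of $F$.* Since $Z'$ is centred, (12) gives $\mathbb EF=-T\,\mathbb E((S-b\Sigma)GBZ'^*)$. By exchangeability, (11) and (12),
$$\mathbb E(SGBZ'^*)=\mathbb E\big((b\Sigma+\Delta)G_1BZ_1'^*\big)-\mathbb E\big(\tau\,x_1x_1^*G_1'^*\big),\qquad\tau=b_1\overline{b_1'}\,\beta_1^*B\beta_1'\prec M^{-1}.$$
Therefore
$$\mathbb EF=bT\Sigma\,\mathbb E\big(GBZ'^*-G_1BZ_1'^*\big)-\mathbb E\big(T\Delta G_1B\,Z_1'^*\big)+\mathbb E\big(\tau\,Tx_1x_1^*G_1'^*\big).\tag{17}$$

By (11), the first term has Frobenius norm $\prec M^{-1/2}$, and $\mathcal R$ preserves this norm. In the second term, $T\Delta G_1B$ has rank $O(M)$ and spectral norm $\prec M^{-1/2}$. By (15) and Step 2, the image of this term under $\mathcal R$ has norm $\prec M^{-1/4}$.

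For the third term, fix unit vectors $\psi,\psi'$, and define $\Xi$ by $\psi^*\mathcal R(A)\psi'=\mathrm{Tr}\,\Xi A$ for all $A$. Then $\|\Xi\|_F=1$ and $\|\Xi\|_1\le M$. Because $\mathcal R(I)=\Pi$, we also have $|\mathrm{Tr}\,\Xi|\le1$. We claim that
$$x_1^*G_1'^*\,\Xi\,Tx_1\prec M^{1/2}.\tag{18}$$

By (4), this quadratic form equals $\mathrm{Tr}(G_1'^*\Xi T\Sigma)$ up to an error $\prec M^{1/2}$. By (9) and a singular value decomposition, $\xi_n^*A\xi_n\prec\|A\|_1/N$ conditionally on $A$, whenever $A$ does not depend on $y_n$. Removing one observation therefore changes $\mathrm{Tr}(G'^*\Xi T\Sigma)$ by an amount $\prec M^{-1}$. By Burkholder's inequality, we may replace $G_1'$ by $\mathbb EG'$ with an error $\prec1$.

Next, $T-mI=-bmT\mathbf Q$ and $\|\mathbf Q\|_F\lesssim M^{1/2}$. With Lemma 3, this gives
$$\|\mathbb EG'-m'I\|_F+\|T\Sigma-mI\|_F\prec M^{1/2}.$$
The trace thus equals $\overline{m'}m\,\mathrm{Tr}\,\Xi$ up to an error $\prec M^{1/2}$, which proves (18).

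All these bounds are uniform in $\psi,\psi'$. Since $\tau\prec M^{-1}$, the image under $\mathcal R$ of the third term of (17) has norm $\prec M^{-1/2}$. Combining (16) and (17) proves the lemma. ∎

*Proof of Theorem 2.* (i) We may assume that $f$ is supported on one side of $\mathcal I_*$. Choose admissible $\chi,\chi_2$ on the same side, with $\chi=1$ on $\mathrm{supp}f$ and $\chi_2=1$ on $\mathrm{supp}\,\chi$. Choose $\epsilon_0$ so that Lemma 4 applies to $\mathrm{supp}\,\chi_2$. Put
$$X=\chi(\hat{\mathbf Q})P,\qquad X_2=\chi_2(\hat{\mathbf Q})P,\qquad B=(f^\flat/w^2)(\mathbf Q),$$
where the ratio is 0 wherever $f^\flat=0$. Then $B$ is bounded, and $\chi^\flat(\mathbf Q)B\chi^\flat(\mathbf Q)=f^\flat(\mathbf Q)$.

We have $\mathcal R'(\Gamma\Gamma^*)\preceq\sum_kg_kg_k^*\otimes I\preceq I$, so $\|\Gamma\|_o\le1$. By (3), $P=\Gamma\Theta$ with $\Theta=\mathrm{diag}(\kappa_k)\Gamma^*\mathbf Q^+P$, where $\mathbf Q^+$ is the pseudo-inverse. The matrix $\Theta$ is bounded, so $\|P\|_o\lesssim1$.

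By (6), Lemma 5 extends to $Z_\chi$ and $Z_{\chi_2}$. The remainders in (14) have rank $O(M)$, so their norms $\|\cdot\|_o$ are $\prec M^{-1/4}$. Hence $\|X\|_o+\|X_2\|_o\prec1$.

We first compare $XBX^*$ with $f^\flat(\mathbf Q)$, by expanding $X=\chi^\flat(\mathbf Q)+Z_\chi+Y_\chi$. After applying $\mathcal R$, the terms containing $Y_\chi$ are $\prec M^{-1/4}$ by (15). So is the term $Z_\chi BZ_\chi^*$, by Lemma 5. There remain $\chi^\flat(\mathbf Q)BZ_\chi^*$ and its adjoint. Since $P=\Gamma\Theta$, there are uniformly bounded vectors $v_k$ such that
$$\mathcal R\big(\chi^\flat(\mathbf Q)BZ_\chi^*\big)=\sum_kg_kg_k^*\otimes[Z_\chi v_k]^*=(H\otimes I)\,\mathrm{diag}\big([Z_\chi v_k]^*\big)\,(H\otimes I)^*.$$
As $\|H\|\le1$, this has norm $\prec M^{-1/2}$ by (14). We have proved that
$$\|\mathcal R(XBX^*-f^\flat(\mathbf Q))\|\prec M^{-1/4}.\tag{19}$$

We next bound $E=f(\hat{\mathbf Q})-XBX^*$. Let $\hat P$ be the spectral projection of $\hat{\mathbf Q}$ on $\mathrm{supp}\,\chi$, so that $E=\hat PE\hat P$. By (14), $\|PEP\|\prec M^{-1/2}$. By Lemma 4, w.o.p.,
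$$\|E\|\le\gamma_2^{-2}\|PEP\|,\qquad\hat P\preceq\chi_2(\hat{\mathbf Q})^2\preceq\gamma_2^{-2}X_2X_2^*.$$
Then (15) gives, w.o.p.,
$$\|\mathcal R(E)\|\le\|E\|\,\|\hat P\|_o^2\le\gamma_2^{-4}\|PEP\|\,\|X_2\|_o^2\le M^{\epsilon-1/2}.$$
With (19), this proves (i).

(ii) Take $\gamma$ so small that $\phi(t_j)$ is at distance more than $3\gamma$ from $\mathcal I_*$ for every $t_j\ne0$. By Theorem 1, w.o.p. each eigenvalue of $\hat{\mathbf Q}$ is at distance either less than $\gamma/2$ or more than $2\gamma$ from $\mathcal I_*$.

Choose an admissible $f$ which vanishes in the first region. In the second region, up to a large constant in modulus, require that $f(\phi(t))=t/w(t)$. Then $f^\flat(\mathbf Q)=\mathbf Q$, and the sum in (2) equals $\mathcal R(f(\hat{\mathbf Q}))$ w.o.p. We conclude from (i), since $\mathcal R(\mathbf Q)=\mathbf C$ and $\|\hat R-I\|\lesssim M^{-1/2}$. ∎

We now discuss condition (S). For one source with $R_v$ invertible, the nonzero eigenvalue of $\mathbf Q$ is $\kappa_1\rho^2/(1+\rho)^2$, where $\rho=h_1^*R_v^{-1}h_1$. In general, the nonzero eigenvalues have modulus at least $\min_k|\kappa_k|$ times the smallest eigenvalue of the matrix $(|g_j^*g_k|^2)$. Condition (S) can therefore hold with $K>M$.

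For $K=M$ noiseless sources of common kurtosis $\kappa\neq0$, condition (S) reads $|\kappa|>\sqrt{c_*}$. This cannot be improved by reweighting extreme eigenvectors. Indeed, suppose that $|\kappa|\le\sqrt{c_*}$. Let $F$ be any bounded, possibly data-dependent, combination of the eigenprojections of the $o(M^2)$ largest eigenvalues of $\hat{\mathbf Q}$, and of the $o(M^2)$ smallest ones if $c_*<1$. By Theorem 1 and (1), the quadratic form of $\mathcal R(F)$ at $g_k\otimes g_k$ tends to 0, while that of $\mathbf C$ equals $\kappa$.

We finally turn to source separation. By (1), Theorem 2(i) controls the associated contrast functions uniformly over the unit sphere. This yields a consistent estimate of the mixing matrix under unknown noise.

**Corollary 1.** *Assume* (S), *that all $\kappa_k\ne0$, and that the smallest singular value of $H$ is bounded away from 0. Then w.o.p. exactly $K$ eigenvalues are retained. Moreover, the Hausdorff distance between the set*
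$$\Big\{u:\ \|u\|=1,\ \sum_{j\text{ retained}}\frac{|u^*[\hat e_j]u|^2}{w(\hat t_j)}\ge1-M^{-1/5}\Big\}$$
*and the set of unit vectors collinear with one of the $g_k$ tends to 0.*

*Proof.* The matrix $\Gamma$ is injective, so $\mathbf Q$ has rank $K$ and the count follows from Theorem 1. By Theorem 2(i) and (1), the sum equals the squared norm of the projection of $u\otimes\bar u$ on the range of $\Gamma$, up to $M^{\epsilon-1/4}$ uniformly in $u$. The set therefore contains all the normalized $g_k$.

Conversely, any $u$ in the set satisfies $uu^*=HDH^*+o(1)$ in Frobenius norm, with $D$ diagonal. For $v=H^+u$, it follows that $u=Hv+o(1)$ and $vv^*=D+o(1)$. The off-diagonal part of $vv^*$ has squared norm at least $\|v\|^2(\|v\|^2-\max_k|v_k|^2)$, and $\|v\|\ge1-o(1)$. So $v$ is within $o(1)$ of a coordinate axis. ∎

Theorem 2 also applies to JADE in its original form [7]. This method keeps the $M$ eigenpairs of $\hat{\mathbf Q}$ with largest $|\hat\lambda_j|$. It then maximizes $\sum_{i,j}\hat\lambda_j^2|u_i^*[\hat e_j]u_i|^2$ over orthonormal bases $(u_i)$. We call it consistent if its maximizers satisfy $M^{-1}\sum_{i,k}|u_i^*g_k|^4\to1$.

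**Corollary 2.** *Let $K=M$, $R_v=0$, and let all the sources have the same fixed kurtosis $\kappa\ne0$. Put $\varrho=1$ if $\kappa>0$, and $\varrho=1+\sqrt{2|\kappa|}$ if $\kappa<0$.*

*(i) If $|\kappa|>\varrho\sqrt{c_*}$, JADE is consistent.*

*(ii) If $|\kappa|<\varrho\sqrt{c_*}$, the span of the eigenvectors it keeps is asymptotically orthogonal to the span of the $g_k\otimes\bar g_k$.*

*(iii) If it keeps instead the $M$ eigenvalues farthest from $\mathcal I_N$, it is consistent as soon as $|\kappa|>\sqrt{c_*}$.*

*Proof.* Here the $g_k$ are orthonormal and $\mathbf Q=\kappa\Gamma\Gamma^*$. If $|\kappa|>\sqrt{c_*}$, Theorem 1 gives exactly $M$ outliers, all close to $\phi(\kappa)$. Suppose that they are the eigenvalues kept, as is the case in (iii). By Theorem 2(i) and (1), the criterion equals
$$w(\kappa)\phi(\kappa)^2\sum_{i,k}|u_i^*g_k|^4+o(M),$$
uniformly over all bases. The sum is at most $M$, with equality for $u_i=g_i$. This proves consistency.

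Since $|\lambda_-|<\lambda_+$, the original rule keeps the outliers when $|\phi(\kappa)|>\lambda_+$ in the limit. For $\kappa>0$ this is automatic. For $\kappa<0$ it reads $(|\kappa|-\sqrt{c_*})^2>2c_*|\kappa|$, that is, $|\kappa|>\varrho\sqrt{c_*}$. This proves (i).

In case (ii), the rule keeps the $M$ largest eigenvalues, and they converge to $\lambda_+$. Theorem 1(iii) then applies. ∎

For QPSK sources, $\kappa=-1$. The original rule selects the informative eigenvectors only when $N/M^2$ exceeds $3+2\sqrt2\approx5.83$, while the modified rule needs $N/M^2>1$. For 16-QAM sources, $\kappa=-0.68$, and the two constants are approximately $10.1$ and $2.16$.

## 6 Concluding remarks.

The condition $N\gg M^2$ is a limitation of the traditional estimator of the fourth-order cumulants matrix. Above an explicit threshold on $M^2/N$, the matrix of a mixture with any number of sources and any Gaussian noise can be estimated consistently in spectral norm, at the cost of one eigendecomposition.

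Some questions remain open. Our threshold is exact for methods which reweight extreme eigenvectors, but it is not an information-theoretic limit [4], and we make no claim about other algorithms. We do not know whether the rate $M^{-1/4}$ is optimal. Corollaries 1 and 2 concern the level sets and maximizers of the criteria, and we have not studied the iterations used to compute them. Finally, the proof of Lemma 5 uses the second-order circularity of the signals, so real-valued mixtures require a separate analysis.

## References

1. R. Adamczak, P. Wolff, "Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order", *Probab. Theory Relat. Fields*, vol. 162, pp. 531-586, 2015.
2. L. Albera, A. Ferréol, P. Chevalier, P. Comon, "ICAR, a tool for blind source separation using fourth order statistics only", *IEEE Trans. Signal Process.*, vol. 53, no. 10, pp. 3633-3643, 2005.
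3. A. Ambainis, A. W. Harrow, M. B. Hastings, "Random tensor theory: extending random matrix theory to mixtures of random product states", *Commun. Math. Phys.*, vol. 310, pp. 25-74, 2012.
4. A. Auddy, M. Yuan, "Large dimensional independent component analysis: statistical optimality and computational tractability", arXiv:2303.18156.
5. J. Baik, G. Ben Arous, S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices", *Ann. Probab.*, vol. 33, pp. 1643-1697, 2005.
6. M. Belkin, L. Rademacher, J. Voss, "Blind signal separation in the presence of Gaussian noise", arXiv:1211.1716.
7. J.-F. Cardoso, A. Souloumiac, "Blind beamforming for non-Gaussian signals", *IEE Proceedings F*, vol. 140, no. 6, pp. 362-370, 1993.
8. D. Donoho, M. Gavish, I. Johnstone, "Optimal shrinkage of eigenvalues in the spiked covariance model", *Ann. Statist.*, vol. 46, pp. 1742-1778, 2018.
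9. Z. Fan, R. Ma, E. Paquette, Z. Wang, "Anisotropic local law for non-separable sample covariance matrices", arXiv:2602.17960.
10. P. Gouédard, P. Loubaton, "On the behaviour of the estimated fourth-order cumulants matrix of a high-dimensional Gaussian white noise", *Proc. LVA/ICA*, 2017.
11. S. B. Hopkins, T. Schramm, J. Shi, D. Steurer, "Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors", *Proc. STOC*, 2016.
12. D. Kogan, S. Nandy, J. Huang, "Extremal eigenvalues of random kernel matrices with polynomial scaling", arXiv:2410.17515.
13. R. Ma, T. Misiakiewicz, "The anisotropic local law for sample covariance matrices under quadratic-form concentration", arXiv:2609.09440.
14. X. Mestre, M. A. Lagunas, "Modified subspace algorithms for DoA estimation with large arrays", *IEEE Trans. Signal Process.*, vol. 56, no. 2, pp. 598-614, 2008.
15. A. Montanari, E. Richard, "A statistical model for tensor PCA", arXiv:1411.1076.
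16. D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model", *Statistica Sinica*, vol. 17, pp. 1617-1642, 2007.
17. D. Paulin, L. Mackey, J. A. Tropp, "Efron–Stein inequalities for random matrices", *Ann. Probab.*, vol. 44, pp. 3431-3473, 2016.
18. G. Pisier, "The operator Hilbert space OH, complex interpolation and tensor norms", *Mem. Amer. Math. Soc.*, vol. 122, no. 585, 1996.
19. T. Schramm, D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning", *Proc. COLT*, 2017.
20. R. Tang, Y. Han, A. R. Zhang, "Statistical and computational limits for cumulant tensor inference: a regime in which efficient detection is harder than efficient estimation", arXiv:2603.26029.
21. Z. Wang, D. Wu, Z. Fan, "Nonlinear spiked covariance matrices and signal propagation in deep neural networks", *Proc. COLT*, 2024.
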